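# The price of anarchy of noisy best-response dynamics in network design is quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study logit-response dynamics in undirected network design games with $n$ players, a common terminal and equal cost sharing, where not every node needs to host a player. Under independent learning, we show that a stochastically stable state can cost $\Omega(n^2)$ times the optimum, and never costs more than $n^2$ times the optimum. Nash equilibria of these games lose a factor of at most $n$. The lower bound holds whenever every single player and every pair of players revises with positive probability. It uses exact ties and networks with $n^{O(\log n)}$ nodes.

## 1 Introduction

In a network design game, each player picks a path to a terminal, and the users of an edge split its cost equally. The worst Nash equilibrium can cost $n$ times the optimum, and no more [2]. One way to discard unrealistic equilibria is to let the players best-respond with a little noise, and to keep the states that retain positive long-run probability as the noise vanishes. These states are called *stochastically stable*. They depend on who revises when:

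> *Logit dynamics* [5]. Exactly one player revises in each step.

> *Independent learning* [1]. Any set of players may revise in the same step.

The first schedule selects the potential minimizers, which are efficient. The second can select states that are not Nash equilibria. Penna [12] introduced the **independent-logit PoA**, the ratio between the cost of the worst stochastically stable state under independent learning and the optimum. For network design he gave a two-player instance where this ratio is $5/3$, while the price of anarchy (PoA) is $4/3$. He left further estimates for these games open.

### 1.1 Our Contribution

We determine the independent-logit PoA of these games up to a constant factor (Theorem 2.1 and Table 1). It has the order of the *square* of the classical PoA. The only earlier lower bound we know of is $5/3$.

| One player at a time | Nash equilibria | Independent learning |
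|:-:|:-:|:-:|
| $O(\log\log n)$ [9] | $n$ [2] | $\Theta(n^2)$ |

**Table 1:** Worst-case ratio to the optimum in undirected games with a common terminal. The last column is new.

The lower bound needs very little concurrency. In each step that we use, either one player or two players revise. Thus any positive probability for each pair raises the worst-case ratio from $O(\log\log n)$ to $\Theta(n^2)$.

The games are those of [12, Section 3]. They are called *broadcast* games there. Elsewhere they are called *multicast* games, since nodes without players are allowed, and our construction uses such nodes. The constant in the lower bound is very small, and we do not optimize it.

### 1.2 Further Related Work

The efficiency of potential minimizers was first studied in [3]. For network design see [8, 9, 10]. Conditions under which concurrent revisions preserve potential minimizers or Nash equilibria are given in [7, 11].

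The closest constructions push best-response dynamics to expensive states using outside help. Balcan, Blum and Mansour [4] do this in cost-sharing games with a Byzantine player. Chawla, Naor, Panigrahi, Singh and Umboh [6] obtain a polynomial lower bound when players may arrive and depart. They insert auxiliary players along a path to make it look cheap, and then remove them. We use the same idea.

In our setting, however, the set of players is fixed, all of them best-respond, and the construction must work from *every* initial state. Our auxiliary players are driven by simultaneous moves of two indifferent players, the effect behind the example in [12].

### 1.3 Preliminary Definitions

A game consists of a connected undirected graph with positive edge costs $c_e$, a terminal $t$, and $n$ players, each with a source node. A *state* assigns to each player a simple path from her source to $t$. Its cost is the total cost of the edges in use, and $\mathrm{OPT}$ is the minimum cost of a state. The *price* of edge $e$ for player $i$ is

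$$\pi_i(e)=\frac{c_e}{1+\text{number of players other than } i \text{ using } e}.$$

We extend $c$ and $\pi_i$ additively to sets of edges, and write $R[x,y]$ for a subpath of $R$. A *best response* of $i$ is a path of minimum price, which we call a *cheapest* path. Its subpaths are cheapest paths between their endpoints. For all players $i$ and $k$,

$$\pi_k(e)\le\pi_i(e)\ \text{ if } i \text{ uses } e,\qquad \pi_k(e)\ge\pi_i(e)\ \text{ otherwise.}\tag{1}$$

A *revision process* is a distribution $q$ on sets of players. In each step a set is drawn from $q$. Each of its members $i$ independently picks a path $R$ with probability proportional to $e^{-\beta\pi_i(R)}$, with prices taken in the current state.

We say that $q$ *allows pairs* if every set of size one or two has positive probability. Independent learning, where every set has positive probability, is a special case. For such $q$ the chain has a unique stationary distribution $\mu^\beta$, which converges as $\beta\to\infty$ [1]. The states with positive limit probability are *stochastically stable*.

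A *move* is a step in which one player, or two players simultaneously, adopt best responses to the current state. In the terminology of [1], it is a zero-waste transition. A state is *reachable* from another if a sequence of moves leads to it. The next two facts are standard, and are proved in Appendix A.1.

**Lemma 1.1.** *If $q$ allows pairs, every state reachable from a stochastically stable state is stochastically stable.*

**Lemma 1.2.** *Suppose that the current path of some player is a best response and ends with a path $P$ from $x$ to $t$. Then $P$ is a cheapest $x$–$t$ path for every player.*

## 2 Independent Logit PoA

**Theorem 2.1.** *For undirected network design games with $n$ players and a common terminal,*

$$\text{independent-logit PoA}=\Theta(n^2).$$

*The same bounds hold for every revision process that allows pairs.*

The lower bound comes from a statement about best responses alone.

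**Theorem 2.2.** *There is a constant $\kappa>0$ such that, for every sufficiently large $n$, some such game with $n$ players has the following property. From every state, a state of cost at least $\kappa n^2\cdot\mathrm{OPT}$ is reachable.*

*Proof of Theorem 2.1.* For the lower bound, apply Theorem 2.2 to any stochastically stable state and use Lemma 1.1.

For the upper bound, note that each player $i$ always has a path of price at most $\mathrm{OPT}$. A path $R$ with $c(R)>n\cdot\mathrm{OPT}$ always has price at least $\mathrm{OPT}+\gamma$, where $\gamma=c(R)/n-\mathrm{OPT}>0$. Let $q_i>0$ be the probability that $i$ revises, and let $p$ be the stationary probability that she uses $R$. Then $p\le(1-q_i)p+q_ie^{-\beta\gamma}$, so $p\to0$. Hence, in a stochastically stable state, each of the $n$ paths costs at most $n\cdot\mathrm{OPT}$. ∎

The rest of this section proves Theorem 2.2. The plan is to lead $\Theta(n)$ players onto a path of cost $\Theta(n)\cdot\mathrm{OPT}$, leave one of them there, and repeat on $\Theta(n)$ disjoint paths. The leading is done by small groups of players, called *crews*, that can be steered freely.

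The main obstacle is that the crowd may initially share one path that runs through the gadgets of the crews and disables them. We therefore disperse the crowd in rounds, at geometrically growing distances from its origin. Each round frees the crews needed for the next one.

### 2.1 Crews

A *gadget* is a subgraph that meets the rest of the network only in a set of nodes called *ports*. A path *crosses* the gadget if it contains a subpath inside the gadget between two ports. The gadget is *clean* if no player's path crosses it. In that case, players with sources outside it use none of its edges.

**Lemma 2.3.** *Let $V\not\ni t$ be a set of nodes and let $\Delta>0$. One can attach a gadget with ports $V$, containing the sources of 30 new players (a* crew*), with the following properties.*

1. *Every edge of the gadget costs at least $\Delta$. Every source in it is at distance $O(\Delta)$ from every port.*
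2. *Suppose that any two ports are joined outside the gadget by a path of cost at most $\Delta/100$, and that the gadget is clean. Then for every $v\in V$ there is a sequence of moves of the crew in which every member moves. The last move of each member is made alone, to a path that runs inside the gadget to $v$ and uses no gadget edge afterwards.*

The proof is in Appendix A.2. We call the sequence in item 2 *sending the crew to $v$*. The lemma does not say how the members continue from $v$. We will determine this separately.

### 2.2 The Instance

Let $\zeta>0$ be a sufficiently small absolute constant. Let $\eta\in(0,1/100)$ be a constant depending only on $\zeta$, to be fixed in Section 2.5. Let $N$ be sufficiently large in terms of both, and put $\tau=N^{-3}$ and $\lambda=N^{1/4}$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $\zeta$, $\eta$ or $N$.

**Levels.** Among the numbers $\zeta\cdot1.01^{-k}$, $k\ge0$, let $z^*$ be the largest that is at most $N^{-4}$. List those that are at least $(z^*)^{1.051}$ as

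$$z_1<z_2<\dots<z_J=\zeta,$$

and define $h$ by $z_h=z^*$.

**Highways.** There are $N$ paths starting at $t$ and otherwise disjoint, called *highways*. Each has $N$ edges of cost $\eta$. Let $V_J$ be the set of their nodes, including $t$.

**Forest.** For $j=J-1,\dots,1$, give every node of $V_{j+1}$ its own $10N$ children, and let $V_j$ be the set of these children. The edges between $V_j$ and $V_{j+1}$ form *layer $j$*, and each costs $z_{j+1}-z_j=z_j/100$. Join every node of $V_1$ to a new node $x$ by an edge of cost $z_1$. Thus every node of $V_j$ is joined to $x$ by a path of cost $z_j$.

**Crews.** For each $j<J$, attach

$$M_j=\lceil z_j^{-0.05}\rceil$$

crews *of level $j$*, each in its own gadget with ports $V_j$ and $\Delta=\sqrt{z_j}$. Any two of these ports are joined through $x$ at cost at most $2z_j\le\Delta/100$.

**Travellers.** There are $2N+30$ further players, called *travellers*. Traveller $p$ has her own source $s_p$, joined to $x$ by an edge of cost $1/N$. For each $u\in V_h$ she has a *gate* $g_{p,u}$. It is joined to $s_p$ by an edge of cost $1/N-\tau$, and to $u$ by an edge of cost $2\tau$.

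Finally, attach one more crew, the *gate crew*, with $\Delta=1/N$. Its ports are $x$ and all the gates. Any two of them are joined through the forest at cost at most $4\tau+2z_h\le5\tau\le\Delta/100$.

All crews together have $O(z_1^{-0.05})=O(N^{0.22})$ members, so there are at most $3N$ players. The network has $N^{O(\log N)}$ nodes.

To bound the optimum, take one path of cost $\zeta$ from $x$ to $t$. Connect the travellers to $x$, and connect each crew to a port on this path. This gives

$$\mathrm{OPT}\le\zeta+3+O\Big(1/N+\sum_{j<J}M_j\sqrt{z_j}\Big)=O(1).\tag{2}$$

Start from an arbitrary state and let every player move once. **From now on, every player's path is a best response to some earlier state.** Call a traveller *free* if no member of the gate crew uses any of her gates.

**Lemma 2.4.** *From now on the following hold.*

1. *No best response crosses the gadget of the gate crew or a gadget of level at most $h$. No best response passes through the source of another traveller.*
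2. *A gate $g_{p,u}$ is used only by $p$ and by members of the gate crew who leave their gadget there. All of them continue to $u$.*
3. *At most 30 travellers are not free. Every best response of a free traveller starts with her edge to $x$.*
4. *If fewer than $1/(2\sqrt{z_j})-1$ players use a gadget of level $j$, no best response crosses it. In particular, a clean gadget stays clean.*

*Proof.* Every price is at least the cost divided by $3N$. For $j\le h$, crossing a gadget of level $j$ has price at least $\sqrt{z_j}/(3N)>2z_j$. Crossing the gadget of the gate crew, or passing through $s_p$, has price at least $(1/N-\tau)/(3N)>5\tau$. In each case the route through the forest is cheaper. This proves item 1, and item 2 follows.

By item 2, each member of the gate crew uses at most one gate. A free traveller pays $1/N+\tau$ to reach $u\in V_h$ through her gate, and at most $1/N+z_h$ through $x$. This proves item 3.

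In item 4, a crossing has price greater than $2z_j$. A clean gadget has only 30 users, and $\zeta$ is small. ∎

The *main part* of a path starts at the first node that is $x$ or belongs to some $V_j$.

### 2.3 A Shortest Trunk

Consider all $x$–$t$ paths that form the final part of some player's best response in some state reachable from the present one. Such paths exist by Lemma 2.4(3). Let $P$, the *trunk*, be one of minimum cost $c(P)$.

Go to a state that witnesses $P$, and let the corresponding player adopt that best response. Then choose $2N$ free travellers, called *workers*. By Lemmas 1.2 and 2.4(3), they can adopt, one after another, the edge to $x$ followed by $P$. All states considered below are reachable from this one, so the minimality of $P$ applies to them.

For $h<j\le J$, let $v_j$ be the last node of $P$ in $V_j$, and let $Q_j=P[v_j,t]$. These are well defined because $V_j$ separates $x$ from $t$. The path $Q_j$ uses no layer below $j$ and no gadget of level at most $j$. Also, $Q_{j+1}$ is a final part of $Q_j$, and $v_J=t$.

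Steering a crew changes prices in places that we do not control. The next lemma shows that the final part of the trunk nevertheless remains a best route.

Let $h\le j<J$ and put $\theta_j=z_j^{1.051}/100$. Let $Q$ be a path from a node $v\in V_{j+1}$ to $t$ that avoids layers $1,\dots,j$. We call $(v,Q)$ an *exit* in a state if every best response $R$ of every player $i$ satisfies:

- **(E1)** If $R$ passes through $x$, then $\pi_i(Q\setminus R[x,t])\le\theta_j$.
- **(E2)** If $R$ passes through $v$, then $R[v,t]=Q$.

**Lemma 2.5.** *Let $h\le j<J$. Suppose that all workers use $Q_{j+1}$ and that no two workers share an edge outside $P$. Then $(v_{j+1},Q_{j+1})$ is an exit.*

*Proof.* Write $v=v_{j+1}$ and $Q=Q_{j+1}$. There are $O(N^{0.22})$ players other than workers, so each edge outside $P$ has at most $\lambda$ users. Put $\varepsilon=2z_jN^{-3/4}$. Since $z_j\ge N^{-4}/1.01$, we have $\varepsilon\le\theta_j$. Hence (E1) follows from this claim.

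**Claim 2.6.** *Suppose that at least $N$ workers use $Q$ and that each edge outside $P$ has at most $\lambda+1$ users. If a best response of player $i$ ends with an $x$–$t$ path $P'$, then $\pi_i(Q\setminus P')\le\varepsilon$.*

*Proof of Claim.* Let $r=\pi_i(Q\setminus P')$. Comparing $P'$ with a forest path from $x$ to $v$ followed by $Q$ gives $\pi_i(P'\setminus Q)\le z_{j+1}+r$. The choice of $P$ gives $c(P\setminus P')\le c(P'\setminus P)$. Therefore

$$Nr\le c(Q\setminus P')\le c(P'\setminus P)\le(\lambda+2)\,\pi_i(P'\setminus P)\le(\lambda+2)(z_{j+1}+r).$$

So $r\le2\lambda z_j/N=\varepsilon$. ∎

To prove (E2), suppose that a best response of $i$ ends with a $v$–$t$ path $Q'\ne Q$. Let $i$ adopt it. This does not change her own prices, and Claim 2.6 applies in the new state. Choose a free worker $k\ne i$ in that state.

Let $e$ be the last edge of $Q'$ that is not in $Q$. It touches a node of $Q$ other than $v$. Both $P$ and the path of $k$ are simple and end with $Q$, so neither contains $e$. Moreover, $e$ lies in a highway, in a layer above $j$, or in a gadget of level above $j$. Hence $c_e\ge\eta z_j$.

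Edge $e$ has at most $\lambda+1$ users, among them $i$ but not $k$. Thus

$$\pi_i(e)-\pi_k(e)\ge\frac{\eta z_j}{(\lambda+1)(\lambda+2)}>2\varepsilon.$$

We have $\pi_i(Q'\setminus Q)\le\pi_i(Q\setminus Q')$. Applying (1) to $i$ on $Q'\setminus Q$ and to $k$ on $Q\setminus Q'$, we get

$$\pi_k(Q')<\pi_k(Q)-2\varepsilon.\tag{3}$$

On the other hand, a best response of $k$ ends with an $x$–$t$ path $P'$. Let $w$ be the first node of $P'$ on $Q$, and let $d(\cdot)$ be the price of a cheapest path to $t$ for $k$. By Claim 2.6,

$$d(w)\ge\pi_k(Q\cap P')\ge\pi_k(Q)-\varepsilon.$$

Since also $d(w)\le\pi_k(Q[w,t])$, we obtain $\pi_k(Q[v,w])\le\varepsilon$. Hence $d(v)\ge d(w)-\varepsilon\ge\pi_k(Q)-2\varepsilon$, contradicting (3). ∎

### 2.4 Parking Players on Unused Branches

Fix $j$ with $h\le j<J$, and let $a=a(j)$ be the least level with $z_a\ge z_j^{1.051}$. Then

$$a\le j,\qquad a(h)=1,\qquad \theta_j\le z_a/100,\qquad z_a<1.01\,z_j^{1.051}.$$

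A *unit* (for this $j$) is a crew of level at most $j$, or a single worker. Workers have level 0. All other players are *bystanders*. Their number is

$$b_j=60+30\sum_{j<k<J}M_k=O(z_j^{-0.05}).\tag{4}$$

Each child $u$ of a node $v\in V_{j+1}$ defines a *branch* of $v$. It consists of the edge $uv$, all forest edges below $u$, and the edges joining $x$ to the descendants of $u$ in $V_1$. A *lane* is a path $x,u_1,\dots,u_j,v$ in a branch, with $u_k\in V_k$.

Assume that all gadgets of level at most $j$ are clean. By Lemma 2.4, the main part of a player's path or of a best response can then leave a branch of $v$ only through $x$ or $v$. So each path uses at most three branches of $v$: the one where its main part starts, and two incident to $x$. There are at most $3N$ players, so some branch of $v$ is unused.

To *park* a unit $U$ of level $i$ at $v$, do the following.

1. Choose an unused branch of $v$, and a lane $x,u_1,\dots,u_j,v$ in it.
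2. For $k=j,j-1,\dots,\max\{a,i+1\}$, send all crews of level $k$ to $u_k$, one crew at a time.
3. If $U$ is a crew, send it to $u_i$. If $U$ is a worker, let her best-respond.

**Lemma 2.7.** *Suppose that all gadgets of level at most $j$ are clean, and that $(v,Q)$ is an exit before each move of this procedure. If $i<a$, suppose in addition that*

- *$j>h$,*
- *before the procedure, no two units of level below $a$ share an edge of layer $j-1$, and*
- *$U$ is free if she is a worker.*

*Then, after the procedure, the main part of the path of each player in $U$ consists of edges of the chosen branch followed by $Q$.*

*Proof.* We first treat the crews of level at least $a$. We write $\pi$ for the prices of the player who moves.

**Claim 2.8.** *When a crew of level $k\ge a$ is sent to $u_k$, each member ends up following the lane from $u_k$ to $v$, and then $Q$.*

*Proof of Claim.* We use induction on the order in which the crews are sent. Consider the last move of a member, to a best response $R$.

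If $k<j$, all crews of level $k+1$ are already on the lane. So the price of the lane from $u_{k+1}$ to $v$ is at most

$$\frac{z_{j+1}}{M_{k+1}}\le2z_jz_k^{0.05}\le2z_k\,z_j^{\,1-0.95\cdot1.051}\le\frac{z_k}{100}.$$

Here we used $z_k\ge z_j^{1.051}$, $0.95\cdot1.051<1$, and that $\zeta$ is small. Thus, for every $k$, the lane from $u_k$ to $v$ has price at most $z_k/50$, and

$$\pi(R[u_k,t])\le z_k/50+\pi(Q).\tag{5}$$

Suppose that $R$ leaves the branch through $x$. The branch was unused, and the crews sent earlier use none of its edges below level $k$. So each such edge has at most 30 users, and reaching $x$ has price at least $z_k/31$. By (E1),

$$\pi(R[u_k,t])\ge z_k/31+\pi(Q)-z_k/100.$$

This contradicts (5), since $1/31>3/100$. So $R$ reaches $v$ inside the branch without visiting $x$, which means along the lane. By (E2), it continues with $Q$. ∎

This proves the lemma for $i\ge a$. Now let $i<a$, and let $R$ be the last best response adopted by a player of $U$. Its main part starts at $u_i$, or at $x$ for a worker. If it reaches $v$ without visiting $x$, we are done by (E2). Otherwise, it stays in the chosen branch until $x$.

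The lane has price at most $z_a$ below $u_a$, and at most $z_a/50$ above $u_a$. So the main part of $R$ has price at most $2z_a+\pi(Q)$. By (E1), its edges outside $Q$ have total price at most $3z_a$.

Consider an edge of layer $j-1$ outside the chosen branch. By Claim 2.8, no unit of level at least $a$ uses it. Its users are among the bystanders, $U$, and one other unit. By (4), its price is at least

$$\frac{z_{j-1}}{100\,(b_j+61)}=\Omega(z_j^{1.05})>3z_a,$$

because $z_a<1.01z_j^{1.051}$ and $\zeta$ is small. So $R$ uses no such edge.

After $x$, the path $R$ enters a branch of some node of $V_{j+1}$. It must climb this branch to its top, through layer $j-1$. Hence this is the chosen branch, and (E2) completes the proof. ∎

### 2.5 Proof of Theorem 2.2

We perform rounds $j=h,\dots,J-1$, and then fill the highways.

**Claim 2.9.** *Round $j$ can be performed so that, at its end:*

1. *all gadgets of level at most $j$ are clean;*
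2. *each unit is assigned a different branch of $v_{j+1}$, and the main parts of its paths consist of edges of that branch followed by $Q_{j+1}$;*
3. *if $j>h$, all travellers are free.*

*Proof of Claim.* In round $j$, each worker moves once. The main part of her new path will consist of $Q_{j+1}$ and of edges that no other worker uses at that time. Initially, the main part of every worker's path is $P$. By induction on the moves, the hypotheses of Lemma 2.5 therefore hold throughout the round, and $(v_{j+1},Q_{j+1})$ is always an exit.

*Round $h$.* Item 1 holds by Lemma 2.4. We treat the workers $p$ one by one. Choose an unused branch of $v_{h+1}$, defined by a child $u\in V_h$. Send the gate crew to $g_{p,u}$, and let $p$ best-respond.

Through this gate she reaches $u$ at price $1/N-\tau+2\tau/31$. Every other way to reach $x$ or $V_h$ has price at least $1/N$. All nodes of $V_h\cup\{x\}$ are within distance $2z_h<\tau/2$ of $u$. So she takes this gate.

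From $u$, the edge to $v_{h+1}$ has price at most $z_h/100$. Descending to $x$ has price at least $z_h/31$, because only the gate crew can be in this branch. As in Claim 2.8, (E1) and (E2) force her to take the edge to $v_{h+1}$ and then $Q_{h+1}$.

Next, park all crews of level at most $h$ at $v_{h+1}$, in order of increasing level. Since $a(h)=1$, Lemma 2.7 applies without its additional hypotheses.

*Round $j>h$.* By item 2 for round $j-1$, only bystanders of that round use gadgets of level $j$. By (4) and the smallness of $\zeta$, we have $b_{j-1}<1/(2\sqrt{z_j})-1$. Let each of these bystanders move once. By Lemma 2.4(4), the gadgets of level $j$ are then clean. Next send the gate crew to $x$, which makes all travellers free.

Now park all units at $v_{j+1}$, in order of increasing level. Initially, no two units of level below $a$ share an edge of layer $j-1$, by item 2 for round $j-1$. This remains true, because such a unit moves only when it is parked, and it ends in a branch that was unused. So Lemma 2.7 applies each time.

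In every round, parking a unit moves no other unit of the same or lower level. Hence each unit stays in its branch after it has been parked, and later units receive different branches. This gives item 2. ∎

*Filling the highways.* Keep $j=J-1$ and $a=a(J-1)$. From now on we park only workers. As in the proof of Claim 2.9, no two units of level below $a$ share an edge of layer $J-2$ or layer $J-1$, and all workers stay free.

Consequently, an edge of layer $J-1$ has at most

$$K=90+30\sum_{a\le k<J}M_k$$

users. The numbers $K$, $z_{J-1}$ and $\theta_{J-1}$ depend only on $\zeta$. We fix $\eta$ so that

$$2\eta<\min\Big\{\theta_{J-1},\ \frac{z_{J-1}}{100(K+1)}\Big\}.\tag{6}$$

Let $v$ be a highway node, and let $Q$ be the path from $v$ to $t$ along its highway. *If $Q$ has price at most $2\eta$ for every player, then $(v,Q)$ is an exit.* Indeed, (E1) is immediate from (6). Every other $v$–$t$ path uses an edge of layer $J-1$, whose price exceeds $2\eta$ by (6). This gives (E2).

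Call all $2N$ workers *active*. Take a highway $t=w_0,w_1,\dots,w_N$. For $k=1,\dots,N$, park all active workers at $w_k$, one at a time.

During step $k$, the first $k-1$ edges of the highway are used by all active workers, of whom there will always be at least $N$. So the path from $w_k$ to $t$ has price at most

$$\eta+(k-1)\eta/N\le2\eta.$$

Thus Lemma 2.7 applies, and each parked worker uses the first $k$ edges. After step $N$, the active workers use the whole highway. Declare one of them inactive, so that she never moves again. Repeat with the next highway.

In the end all $N$ highways are in use, and the state costs at least $\eta N^2$. By (2), this is $\Omega(\eta N^2)\cdot\mathrm{OPT}$.

To obtain exactly $n$ players, take $N=\lfloor n/3\rfloor$. Place the missing players on a new leaf joined to $t$ by an edge of cost 1. They have a single strategy, affect nobody else, and add at most 1 to the optimum. ∎

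## 3 Conclusion and Open Questions

In undirected network design, the trivial upper bound on the independent-logit PoA is tight up to a constant factor. Simultaneous revisions by pairs already produce stochastically stable states that are worse than every Nash equilibrium by a factor $\Omega(n)$.

The ties in the construction are needed. Best responses lead from every state to a Nash equilibrium. If all equilibria are strict, only equilibria are stochastically stable (see [7, 12]), and the ratio is at most $n$.

Our proof does not cover networks of polynomial size, or networks with a player on every node. It is natural to ask whether the ratio remains superlinear there. Theorem 2.1 also concerns only the worst stochastically stable state. It gives no quadratic lower bound on the expected cost under the limit distribution.

## A Postponed Proofs and Additional Details

### A.1 Proofs of Lemmas 1.1 and 1.2

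*Lemma 1.1.* A revising player picks any given best response with probability at least one over her number of strategies. So a move from $s$ to $s'$ has probability at least some $p>0$ that is independent of $\beta$. By stationarity, $\mu^\beta(s')\ge p\,\mu^\beta(s)$. ∎

*Lemma 1.2.* Let $i$ be the player, and let $R$ be any $x$–$t$ path. Let $w$ be the last node of $R$ that lies on the path of $i$ at or before $x$, and put $R'=R[w,t]$.

The path of $i$ from $w$ is cheapest for her and contains $P$. So $\pi_i(R'\setminus P)\ge\pi_i(P\setminus R')$. She uses no edge of $R'\setminus P$ and every edge of $P\setminus R'$. By (1), the same inequality holds for every player $k$. Thus $\pi_k(R)\ge\pi_k(R')\ge\pi_k(P)$. ∎

### A.2 Proof of Lemma 2.3

Scale costs so that $\Delta=1$, and put $B=10^3$, $F=10^6$ and $L=10^9$. The gadget has three parts.

**Bottom part.** There are ten *hubs*. Each hub $H$ is joined to each port $u$ by a *spoke* $H,\xi_{H,u},u$. Its first edge costs 2 and its second edge costs 3. We call $\xi_{H,u}$ a *midpoint*.

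**Middle part.** There are nodes $y$ and $y'$, and a node $y_\xi$ for each midpoint $\xi$. Fix a port $v_0$. The edges are:

| Edge | $y_\xi\,\xi$ | $y_\xi\,y$ | $y\,y'$ | $y'\,v_0$ |
|:-:|:-:|:-:|:-:|:-:|
| Cost | $62B$ | $2B$ | $34B$ | $96B$ |

**Top part.** Each hub $H$ has its own *switch*. It consists of inner nodes $w,\alpha,\gamma$ and the sources of three players $T,T',A$. We name each source after its player. The edges are:

| Edges | Cost |
|:-|:-:|
| $Hw,\ w\alpha,\ w\gamma$ | $6F$ |
| $T\alpha,\ T\gamma,\ T'\gamma,\ A\alpha$ | $L$ |
| $T'H$ | $L+8F$ |
| from $A$ to each of her *entries* | $L+8.5F$ |

The ten players $A$ have three roles. Three *pushers* have the entry $y'$. One *selector* has all the nodes $y_\xi$ as entries. Six *escorts* have the entry $y$.

Item 1 of the lemma is immediate. We prove item 2.

**Best responses go downwards.** While the gadget is clean, each of its edges has price at least $1/30$ of its cost for every crew member. This restricts the best responses of the crew in three ways.

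- They do not pass through another member's source. That has price at least $2L/30$, whereas the neighbours of a source are joined without using sources at cost at most $25F$. Hence a player uses inner nodes only of her own switch, and only before reaching its hub.
- After reaching a port, they use no gadget edge, since $1/30>1/100$. So the gadget stays clean.
- After reaching the bottom part, they do not enter the middle part. That has price at least $2B/30>11$, whereas all hubs, midpoints and ports are within distance 11 of each other.

Let every member move once, so that all their paths have this form. Let $d(\cdot)$ be the price of a cheapest path to $t$ for the player who moves. The values of $d$ differ by at most $1/100$ among ports, by less than 11 among midpoints and ports, and by less than $F/2$ between a hub and an entry.

Player $T$ goes through $\alpha$ or through $\gamma$. We say that $T'$ is *in* if she goes through $\gamma$, and *out* if she goes directly to $H$. We say that $A$ is *off* if she goes through $\alpha$, and *on* if she goes to an entry.

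**Claim A.1.** *Moves of the three players of a switch can turn $A$ off if she is on, and on if she is off. In both cases $A$ moves last. To turn her off, each of the three players moves once, alone.*

*Proof of Claim.* Subtract $L+d(H)$ from all prices, and measure them in units of $F$. For $T$, also omit the edge $wH$, which is common to her two options. Write $[\,\cdot\,]$ for the indicator of a condition. The prices are:

| Player | First option | Second option |
|:-:|:-|:-|
| $T$ | through $\alpha$: $\dfrac{6}{1+[A\text{ off}]}$ | through $\gamma$: $\dfrac{6}{1+[T'\text{ in}]}$ |
| $T'$ | in: $\dfrac{6}{1+[T\text{ at }\gamma]}+\dfrac{6}{2+[A\text{ off}]}$ | out: $8$ |
| $A$ | off: $\dfrac{6}{1+[T\text{ at }\alpha]}+\dfrac{6}{2+[T'\text{ in}]}$ | on: strictly between $8$ and $9$ |

Suppose that $A$ is on. Move $T$ to $\gamma$ (at most 6, against 6). Then move $T'$ in (6 against 8). Now being off has price 8, so $A$ moves off.

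Suppose that $A$ is off. Move $T'$ in (at most 8, against 8), and then $T$ to $\alpha$ (3 against 3). Both $T$ and $T'$ are now indifferent. *Simultaneously* move $T$ to $\gamma$ and $T'$ out. Now being off has price 9, so $A$ moves on. ∎

Turn all players $A$ off. Then the middle part is unused, and each spoke is used only by players of its own switch. For each hub $H$ in turn, perform the following steps, where $\xi=\xi_{H,v}$. In steps 1, 2 and 4, all margins in the middle part are at least $B$. So the differences in $d$ among midpoints and ports do not affect the comparisons.

1. **Turn the pushers on.** From $y'$, the edge to $v_0$ has price at most $96B$, and reaching a midpoint has price $98B$. So all three go to $v_0$.

2. **Turn the selector on.** From any entry, the route through $y$ and $y'$ to $v_0$ has price $(2+34+96/4)B=60B$. Reaching a midpoint has price at least $62B$. All entries give exactly the same total price, so we let her enter at $y_\xi$.

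3. **Turn the pushers off.** The selector does not move.

4. **Turn the escorts on.** From $y$, reaching $\xi$ has price at most $(2/2+62)B=63B$. Any other midpoint has price $64B$, and $v_0$ has price $(34/2+96/2)B=65B$. So each escort goes to $\xi$.

   Suppose that $r$ other players use the edge $H\xi$. They also use $\xi v$, so going from $\xi$ to $v$ has price at most $3/(r+1)$. Going through $H$ and another spoke has price at least $2/(r+1)+5/4$, which is larger by at least $1/4$. So each escort continues to $v$.

5. **Turn the pushers on again.** Each of them goes to $v_0$ or, by the comparisons in step 4, through $\xi$ to $v$. Now all players $A$ are on, and only its own players $T$ and $T'$ use $H$.

6. **Let these two players best-respond, one after the other.** The six escorts make the price of the spoke to $v$ at most $2+3/7$. Every other spoke of $H$ has price at least $5/2$. The difference is at least $1/14>1/100$, so both take the spoke to $v$.

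7. **Turn all players $A$ off.**

After step 6 for $H$, its other spokes are unused and have price 5. Its spoke to $v$ has price at most $5/2$ for every player of its switch, because at least one of $T,T'$ other than herself uses it. Hence, in all later moves, every player of this switch who passes through $H$ takes the spoke to $v$.

In step 7 for the last hub, each of the 30 members moves alone, and goes through her hub to $v$. This proves item 2. ∎
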